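\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\vpi}{\varphi}
\newcommand{\vp}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\om}{\omega}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}

\title[Two-point Pad\'e approximants of the Mills ratio]
{Stability and exact error asymptotics of the two-point Pad\'e
approximants of the Mills ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Mills ratio, plasma dispersion function, two-point Pad\'e
approximants, stable polynomials, Landau fluid closures, best constants}
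\subjclass[2020]{Primary 41A21, 33B20; secondary 30C15, 30E15, 41A25, 82D10}

\begin{abstract}
For integers $k\ge1$ and $m\ge0$ with $k+m=2n$, let $r_{k,m}$ be the rational
function of type $(n-1,n)$ that matches $k$ coefficients of the expansion of the
Mills ratio at $0$ and $m$ coefficients at $\infty$. Up to a change of variable,
these are the approximants of the plasma dispersion function used in Landau fluid
closures. We show that each of them exists and has no poles in the closed right
half-plane. We then find the maximal error on this half-plane up to a factor
$1+o(1)$ as $n\to\infty$, uniformly in $k$. The approximants converge uniformly,
also in relative error, however $k\ge1$ is chosen. The least error for a given $n$
is asymptotic to $\sqrt{2\pi}\,(5.295\ldots)^{-n-1/2}$ and is attained with
$k/m\to2.662\ldots$. Finally, for all large enough $n$, the approximant has a
nonnegative real part on the half-plane if and only if $k\le2$.
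\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, summary, and discussion}\label{intro}

Let $\vpi(z):=e^{-z^2/2}/\sqrt{2\pi}$ and $\Psi(z):=\int_z^\infty\vpi(u)\dd u$.
The Mills ratio is the entire function
\begin{equation}\label{eq:r}
 r(z):=\frac{\Psi(z)}{\vpi(z)}=\int_0^\infty e^{-zt-t^2/2}\dd t,
\end{equation}
and $R:=1/r$ is the inverse Mills ratio. Write $H_+:=\{z\colon\Re z\ge0\}$ and
$\|f\|:=\sup_{H_+}|f|$. Pinelis \cite{pinelis} proved that $r$ has no zeros in
$H_+$ and that
\begin{equation}\label{eq:pin}
 0.686\ldots\le\Big|\frac{R(z)}{z+\sqrt{2/\pi}}\Big|\le1\quad\text{for }z\in H_+.
\end{equation}
The function $1/(z+\sqrt{2/\pi})$ agrees with $r$ to the first order at both $0$
and $\infty$. We study the rational functions that do so to arbitrary orders.

Throughout, $k\ge1$ and $m\ge0$ are integers with $k+m=2n$. The \emph{two-point
Pad\'e approximant} of $r$ is $r_{k,m}:=P/Q$, where $Q$ is a monic polynomial of
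degree $n$, $P$ is a polynomial of degree less than $n$, and
\begin{equation}\label{eq:def}
 Q(z)r(z)-P(z)=\begin{cases}O(z^k)&\text{as }z\to0,\\
 O(z^{n-m-1})&\text{as }H_+\ni z\to\infty.\end{cases}
\end{equation}
Thus, \eqref{eq:pin} is a statement about $R\,r_{1,1}$.

\begin{theorem}\label{th:stab}
Take the zeros of the orthogonal polynomial of degree $\min(k,n)$ for the weight
$t^{|n-k|}e^{-t^2/2}$ on $(0,\infty)$, and append $0$'s to get a list
$t_1,\dots,t_n$.
\begin{enumerate}[(I)]
\item There is exactly one pair $(P,Q)$ as above, and
\begin{equation}\label{eq:Q}
 Q(z)=\Big(\frac{\mathrm d}{\mathrm dz}+z+t_n\Big)\cdots
 \Big(\frac{\mathrm d}{\mathrm dz}+z+t_1\Big)1.
\end{equation}
\item All the zeros of $Q$ lie in the open left half-plane.
\item $(-1)^{n+k}\big(r(x)-r_{k,m}(x)\big)>0$ for all real $x>0$.
\end{enumerate}
\end{theorem}

To describe the error, put
\[
 \nu:=m+1+\sqrt{(m+1)^2+3k^2},\qquad c:=k/\nu,\qquad\om:=\sqrt{1-c^2}.
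\]
Then $\nu\asymp n$, $\ 0<c<1/\sqrt3$, and
\begin{equation}\label{eq:km}
 k=\nu c,\qquad m+1=\nu(1-3c^2)/2.
\end{equation}
Let $I$ be the segment with endpoints $\ze_\pm:=-c\pm i\om$. For $\ze\notin I$, let
\[
 \rho(\ze):=\sqrt{\ze^2+2c\ze+1},\quad
 X(\ze):=\frac{\om\ze}{1+c\ze+\rho(\ze)},\quad
 Y(\ze):=\frac{\om}{\ze+c+\rho(\ze)},
\]
where $\rho(\ze)\sim\ze$ at $\infty$. Let $v_*$ be the only positive root of
\[
 \Pi(v):=c^2\om^4+c^2v^2-(1-3c^2)v^4,
\]
and let
\[
 M_{k,m}:=|X(iv_*)|^k\,|Y(iv_*)|^{m+1}.
\]
The following is our main result.

\begin{theorem}\label{th:err}
As $n\to\infty$, uniformly in $k\in\{1,\dots,2n\}$,
\begin{align}
 \|r-r_{k,m}\|&\sim\sqrt{2\pi}\,M_{k,m},\label{eq:abs}\\
 \Delta_{k,m}:=\|R\,r_{k,m}-1\|&=O\big(\min(n^{-1/2},\,nM_{k,m})\big).\label{eq:rel}
\end{align}
\end{theorem}

So, the approximants converge uniformly on $H_+$ along every path through the
table on which $n\to\infty$. The condition $k\ge1$ cannot be dropped: for $k=0$
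one gets the convergents of Laplace's continued fraction, whose poles lie on the
imaginary axis.

\begin{corollary}\label{cor:opt}\
\begin{enumerate}[(i)]
\item Let $\tau=0.6823\ldots$ be the real root of $\tau^3+\tau=1$. As $n\to\infty$,
\[
 \min_{1\le k\le2n}\|r-r_{k,2n-k}\|\sim
 \sqrt{2\pi}\,\Big(\frac{1-\tau}{1+\tau}\Big)^{n+1/2},
 \quad\text{where }\frac{1+\tau}{1-\tau}=5.295\ldots.
\]
The minimizers satisfy $k/m\to2\tau^2/(1-3\tau^4)=2.662\ldots$.
\item For each fixed $k$, as $n\to\infty$,
\[
 \|r-r_{k,2n-k}\|\sim\sqrt{2\pi}\,\Big(\frac k{16en}\Big)^{k/2}.
\]
\end{enumerate}
\end{corollary}

Two other cases are obtained from \eqref{eq:abs} by substitution. If $k\sim m$,
then $c\to1/3$ and the error is $(4.58\ldots)^{-n+o(n)}$. If $m=0$, which gives the
ordinary Pad\'e approximants at $0$, then $c\to1/\sqrt3$ and the error on all of
$H_+$ is $(2+\sqrt3)^{-n+o(n)}$.

\begin{remark}
For large $n$ we have $\Delta_{k,m}<1$. Then $R_{k,m}:=1/r_{k,m}$ has no poles in
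$H_+$, and \eqref{eq:rel} gives versions of \eqref{eq:pin} with both constants
arbitrarily close to $1$. By \eqref{eq:pin} and Cauchy's estimate, for all $j\ge0$
and $x=\Re z>0$,
\[
 \big|R^{(j)}(z)-R_{k,m}^{(j)}(z)\big|\le
 \frac{\Delta_{k,m}}{1-\Delta_{k,m}}\,\frac{j!}{x^j}\,(|z|+x+1).
\]
\end{remark}

Theorem~\ref{th:err} will be deduced from a pointwise comparison of the functions
\begin{align*}
 E(\ze)&:=\vpi(z)\big(r(z)-r_{k,m}(z)\big),\quad\text{where }z=\sqrt\nu\,\ze,\\
 L(\ze)&:=(-1)^{n+k}X(\ze)^kY(\ze)^{m+1}e^{-\nu(\ze-c)\rho(\ze)/2}.
\end{align*}

\begin{lemma}\label{lem:key}
Fix any small enough $\de>0$. Let $\ze\in H_+$ and $\Im\ze\ge0$. The following hold
as $n\to\infty$, uniformly in $k$ and $\ze$.
\begin{enumerate}[(i)]
\item If $|\ze-\ze_+|>\de$ and $\Im\ze\ge\om$, then $E=L\,(1+O(1/n))$.
\item If $|\ze-\ze_+|>\de$ and $\Im\ze\le\om$, then $E/(1-E)=L\,(1+O(1/n))$.
\item If $|\ze-\ze_+|\le\de$, then $E=O(n^{1/3}|L|)$.
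\end{enumerate}
\end{lemma}

The approximants $r_{k,m}$ are standard tools in plasma physics, because the plasma
dispersion function is $Z(s)=i\sqrt2\,r(-i\sqrt2\,s)$. They go back to
\cite{martin,nemeth}; for tables and their use in dispersion solvers, see
\cite{xie}. The Landau fluid closures of Hammett and Perkins \cite{hp} correspond to
$r_{1,5}$ and $r_{2,6}$. When $r$ is replaced by $r_{k,m}$, the dispersion relation
for Langmuir waves with wave number $\kappa>0$ becomes
\begin{equation}\label{eq:disp}
 \kappa^2+1-z\,r_{k,m}(z)=0,
\end{equation}
and a root with $\Re z>0$ is a growing wave. The exact relation has no such roots,
and $\Re r>0$ on $H_+$. The next theorem shows that preserving these properties
limits the order of contact at $0$.

\begin{theorem}\label{th:bar}
Let $n\ge2$.
\begin{enumerate}[(I)]
\item If $k\le2$, then $\Re r_{k,m}>0$ on $H_+$, and \eqref{eq:disp} has no roots in
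$H_+$ for any $\kappa>0$.
\item There is an absolute constant $n_0$ such that, if $k\ge3$ and $n\ge n_0$, then
$\Re r_{k,m}$ changes sign on the imaginary axis, and \eqref{eq:disp} has a root with
$\Re z>0$ for some $\kappa>0$.
\item If $k\equiv0$ or $3\pmod4$, then $\Re r_{k,m}(iy)<0$ for all large enough real
$y$, whatever $n$ is.
\item For each $\kappa_0>0$ there is $n_1$ such that \eqref{eq:disp} has no roots in
$H_+$ if $\kappa\ge\kappa_0$ and $n\ge n_1$, whatever $k$ is.
\end{enumerate}
\end{theorem}

We do not compute $n_0$. So, the positivity of $\Re r_{k,m}$ is left undecided for
finitely many pairs $(k,m)$, all with $k\ge5$ and $k\equiv1$ or $2\pmod4$.

Let us compare these results with earlier ones. Smith \cite{smith} showed that the
linear theory of the Hammett--Perkins closures converges as the number of moments
grows, and we claim no novelty for the mere fact of convergence when $k$ is fixed.
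From computations at low orders, Hunana et al.\ \cite{hunana} conjectured the
convergence of the approximants that are $1-z\,r_{n-1,n+1}(z)$ in our notation. By
\eqref{eq:rel}, these converge to $1-zr(z)$ uniformly on $H_+$ at a geometric rate.
Spurious growth of long waves was observed numerically in \cite{hunana,xie}, and
\cite{xie} also notes that taking $k$ somewhat larger than $m$ improves the accuracy.
Theorem~\ref{th:bar} and Corollary~\ref{cor:opt} account for these observations. We
know of no earlier proof of stability for the whole table, of \eqref{eq:abs}, or of
the barrier at $k=2$. For the exponential function, counterparts of
Corollary~\ref{cor:opt}(i) and Theorem~\ref{th:bar} are the optimal ray of Saff, Varga
and Ni \cite{svn} and the $A$-stability barrier of Wanner, Hairer and N{\o}rsett
\cite{whn}.

Rational bounds on $r(x)$ for real $x$ are reviewed in \cite{gu}. For $k\le2$, the
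bounds in Theorem~\ref{th:stab}(III) are modified Laplace fractions of the kind studied
by D\"umbgen \cite{dumbgen}, whose unimodality argument we reuse; Avram \cite{avram}
pointed out their link with two-point approximation. The proof of Lemma~\ref{lem:key}
is a version of the nonlinear steepest descent method \cite{dz,dkmvz}, with a
$\bar\partial$ estimate in the spirit of \cite{mm}. That method was applied to other
two-point approximants in \cite{yatt}. Our contours are six straight rays that stay
away from the origin, which keeps the estimates uniform when $c\to0$ and the cut $I$
approaches the interpolation point.

\section{Proofs}\label{proofs}

We use the identities $r'(z)=zr(z)-1$ and $r(z)+r(-z)=1/\vpi(z)$. The second one gives
\begin{equation}\label{eq:Re r}
 \Re r(iy)=1/(2\vpi(iy))\quad\text{for real }y.
\end{equation}
We also use the asymptotic expansion
\begin{equation}\label{eq:series}
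 r(z)\approx z^{-1}-z^{-3}+3z^{-5}-15z^{-7}+\cdots
 \qquad(z\to\infty,\ |\arg z|\le2\pi/3),
\end{equation}
which may be differentiated termwise; see \cite[\S7.12]{dlmf}.

\begin{proof}[Proof of Theorem~\ref{th:stab}]
Let $D:=\mathrm d/\mathrm dz$ and $q(t):=\prod_{j=1}^n(t+t_j)$. Define $Q$ by
\eqref{eq:Q}, so that $Q=q(D+z)1$. For any polynomial $p$ we have
$D(pr)=(p'+zp)r-p$. Hence, for some polynomial $P_0$ of degree less than $n$,
\[
 F_0(z):=Q(z)r(z)-P_0(z)=q(D)r(z)=\int_0^\infty q(-t)e^{-zt-t^2/2}\dd t.
\]
By orthogonality,
\begin{equation}\label{eq:orth}
 F_0^{(j)}(0)=0\ \text{ for }\max(0,k-n)\le j<k,\qquad(-1)^{n+k}F_0^{(k)}(0)>0.
\end{equation}
Note that $n-m-1=k-n-1$. If $k\le n$, then $t^{n-k}$ divides $q(t)$, so that
$F_0(z)=O(z^{k-n-1})$ at $\infty$, and \eqref{eq:def} holds with $P=P_0$. If $k>n$,
then \eqref{eq:def} holds with $P$ equal to $P_0$ plus the Taylor polynomial of $F_0$
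of order $k-n-1<n$. This proves existence.

If a nonconstant polynomial $p$ has no zeros in $H_+$, then $\Re(p'/p)>0$ on $H_+$.
So, for $t\ge0$, the polynomial $(D+z+t)p=(p'/p+z+t)p$ has no zeros in $H_+$ either.
Starting from $p=z+t_1$, where $t_1>0$, we get (II).

Let $\vp:=r-P/Q$. Then $z\vp-\vp'=N/Q^2$, where $N:=Q^2-zPQ+P'Q-PQ'$. By
\eqref{eq:def}, the polynomial $N$ is divisible by $z^{k-1}$ and has degree at most
$k$. Also,
\[
 \vpi(x)\vp(x)=\int_x^\infty\vpi(t)\,\frac{N(t)}{Q(t)^2}\dd t\quad\text{for }x\ge0.
\]
Since $r$ is not rational, $N\ne0$. Since $\vp(0)=0$, the polynomial $N$ must change
sign on $(0,\infty)$. Therefore
\begin{equation}\label{eq:N}
 N(z)=az^{k-1}(z-x_0)\quad\text{with }a\ne0,\ x_0>0.
\end{equation}
The function $\vpi\vp/a$ increases from $0$ on $[0,x_0]$ and then decreases to $0$. So,
$\vp$ has the sign of $a$ on $(0,\infty)$. By \eqref{eq:orth} and $Q(0)>0$, this sign
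is $(-1)^{n+k}$, which proves (III).

A common zero of $P$ and $Q$ would be a zero of $N$, and so would lie in $H_+$. Hence
$P$ and $Q$ are coprime. If $(\tilde P,\tilde Q)$ is another admissible pair, then the
polynomial $P\tilde Q-\tilde PQ$ is $O(z^k)$ at $0$ and $O(z^{k-1})$ at $\infty$, so
that it vanishes. Uniqueness follows.
\end{proof}

From $z\vp-\vp'=N/Q^2$, \eqref{eq:N} and \eqref{eq:series} we also get, for fixed $k$
and $m$,
\begin{equation}\label{eq:tail}
 \vp(z)=az^{-m-1}\big(1-\sigma/z+O(z^{-2})\big)\qquad(z\to\infty,\ |\arg z|\le2\pi/3),
\end{equation}
where $\sigma:=x_0+2\sum_jt_j>0$.

Next we collect the properties of $L$. For $v>0$, define $M(v)$ and real $\alpha(v)$,
$\beta(v)$ by
\[
 M(v):=e^{-\nu v^2/2}|L(iv)|,\qquad\alpha(v)+i\beta(v):=(c-iv)\rho(iv).
\]

\begin{lemma}\label{lem:L}\
\begin{enumerate}[(i)]
\item $L$ is holomorphic off $I$. Its only zero is at $0$, of order $k$. At $\infty$,
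it is asymptotic to a nonzero multiple of $\ze^{-m-1}e^{-\nu\ze^2/2}$. The product of
its two boundary values on $I$ is $-1$. Moreover,
\begin{equation}\label{eq:L'}
 L(\ze_+)=-i,\qquad L'/L=-\nu(1-c/\ze)\rho.
\end{equation}
\item For each $\de>0$ there is $\eta>0$, depending only on $\de$, with the following
property. Within distance $\eta$ of the rays $\{\ze_+\pm t\colon t\ge\de/2\}$ we have
$|L|\le e^{-\eta\nu|\ze|^2}$, and within distance $\eta$ of the ray
$\{\ze_++it\colon t\ge\de/2\}$ we have $|1/L|\le e^{-\eta\nu|\ze|^2}$.
\item $|L(\ze)|<1$ if $\Re\ze>-c$, $\Im\ze\le\om$, and $|\ze-\ze_+|<1/6$.
\item We have $\alpha>0$ and
\begin{equation}\label{eq:axis}
 \frac{\mathrm d}{\mathrm dv}\log|L(iv)|=\frac{\nu\alpha(v)}v,\qquad
 \frac{\mathrm d}{\mathrm dv}\arg L(iv)=-\frac{k\om^2}{\alpha(v)}.
\end{equation}
For $0<v\le\om$, we have $|L(iv)|\le\min\big(4v,\,e^{-(\om-v)^2/2}\big)$.
\item $M$ increases on $(0,v_*]$ and decreases on $[v_*,\infty)$, and
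\begin{equation}\label{eq:M<}
 M(v_*)=M_{k,m}\le\Big(\frac{1-c}{1+c}\Big)^{n+1/2}.
\end{equation}
Uniformly in $k$ and in $v_0\in[0,1]$,
\begin{equation}\label{eq:weight}
 \sup_{v>v_0}(1+\sqrt\nu\,v)M(v)=O\big(n\sup_{v>v_0}M(v)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} We have $\rho(0)=1$ and
\[
 (1+c\ze)^2-\rho^2=-\om^2\ze^2,\qquad(\ze+c)^2-\rho^2=-\om^2.
\]
So, the denominators of $X$ and $Y$ do not vanish, and for each of $X$ and $Y$ the
product of the boundary values is $-1$. Note that $k+m+1$ is odd, $X(\ze_+)=i$, and
$Y(\ze_+)=-i$. The behavior at $\infty$ follows from the identity
\begin{equation}\label{eq:quartic}
 (\ze-c)^2\rho^2=\ze^4+(1-3c^2)\ze^2-2c\om^2\ze+c^2.
\end{equation}
Finally,
\begin{equation}\label{eq:XY'}
 X'/X=1/(\ze\rho),\qquad Y'/Y=-1/\rho,\qquad\rho'=(\ze+c)/\rho,
\end{equation}
which together with \eqref{eq:km} gives the formula for $L'/L$.

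\textbf{(ii)} By \eqref{eq:L'},
\begin{equation}\label{eq:ell}
 \ell(\ze):=\frac1\nu\log|L(\ze)|=-\Re\int_{\ze_+}^\ze(1-c/u)\rho(u)\dd u.
\end{equation}
This depends on $k$ and $m$ only through $c$, and for $\ze\notin I\cup\{0\}$ it extends
continuously to all $c\in[0,1/\sqrt3]$. Observe that
\begin{equation}\label{eq:arg}
 0\le\arg(1-c/\ze)\le\pi/4\quad\text{if }\Im\ze\ge0\text{ and }|\ze|\ge\sqrt{2/3}.
\end{equation}
This applies on the rays $\ze=\ze_++td$, where $t>0$ and $d\in\{1,-1,i\}$. On them,
\[
 d\,\rho=\sqrt{t(t\pm2i\om)}\ \text{ for }d=\pm1,\qquad
 d\,\rho=-\sqrt{t(t+2\om)}\ \text{ for }d=i.
\]
For $d=\pm1$ we have $|\arg(d\,\rho)|<\pi/4$. So, $\ell$ strictly decreases from $0$
along the horizontal rays and strictly increases from $0$ along the vertical one. Also,
$|\ell|\sim t^2/2$ as $t\to\infty$, and $|\nabla\ell|=O(1+|\ze|)$ near the rays, both
uniformly in $c$. Now (ii) follows by compactness.

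\textbf{(iii)} Go from $\ze_+$ down along the right side of $I$, where $\rho>0$, and
then horizontally to $\ze$. On the horizontal part, $\Re\rho>0$ and $\Re\rho^2>0$, so
that $|\arg\rho|<\pi/4$. By \eqref{eq:ell} and \eqref{eq:arg}, $\ell$ does not increase
on the first part of this path and strictly decreases on the second.

\textbf{(iv)} The number $\rho(iv)=\sqrt{1-v^2+2icv}$ lies in the open first quadrant.
So, $\alpha=c\,\Re\rho+v\,\Im\rho>0$. By \eqref{eq:quartic},
\begin{equation}\label{eq:ab}
 \alpha^2-\beta^2=v^4-(1-3c^2)v^2+c^2,\qquad\alpha\beta=-c\om^2v.
\end{equation}
Now \eqref{eq:L'} gives \eqref{eq:axis}. For $v\le1$ we have
$\nu\alpha\ge k\,\Re\rho\ge\sqrt{1-v^2}\ge1-v$. Also $|L(i\om)|\le1$, since $i\om$ lies
on a horizontal ray. Hence $\log|L(iv)|\le-\int_v^\om(1-t)\dd t/t$ for $v\le\om$, which
yields both bounds.

\textbf{(v)} We have
\begin{equation}\label{eq:M'}
 v\,(\log M)'=\nu(\alpha-v^2),\qquad
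 M=|X(iv)|^k|Y(iv)|^{m+1}e^{\nu(\alpha-v^2)/2}.
\end{equation}
The function $x\mapsto x^2-c^2\om^4v^2/x^2$ increases on $(0,\infty)$. By \eqref{eq:ab},
its value at $\alpha$ minus its value at $v^2$ is $\Pi(v)/v^2$. So, $\alpha-v^2$ has the
sign of $\Pi(v)$. This gives the monotonicity pattern and the equality in \eqref{eq:M<}.
By the definitions and \eqref{eq:XY'},
\begin{equation}\label{eq:XY}
 |X(iv)|=|Y(i/v)|,\quad\text{and $|Y(iv)|$ strictly decreases in $v\ge0$.}
\end{equation}
Since $Y(0)^2=(1-c)/(1+c)$, the inequality in \eqref{eq:M<} follows.

By \eqref{eq:ab}, $\alpha-v^2=-(1-3c^2)/2+O(v^{-2})$ as $v\to\infty$, uniformly in $c$.
So, $v(\log M)'\le-1+O(\nu/v^2)$, whence $vM(v)=O(\sqrt\nu\,M(\sqrt\nu))$ for
$v\ge\sqrt\nu$. This proves \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We build locally holomorphic vector functions from $P$ and $Q$, show that they almost
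agree where their domains overlap, and conclude that they are almost constant. The
letter $C$ denotes positive constants that depend only on $\de$.

\textbf{Step 1: the outer functions.} With $z=\sqrt\nu\,\ze$, consider the entire
functions of $\ze$
\[
 u_0:=Q(z),\quad u_1:=\vpi(z)\big(Q(z)r(z)-P(z)\big),\quad
 u_2:=\vpi(z)\big(Q(z)r(-z)+P(z)\big).
\]
Then $u_0=u_1+u_2$, $\ E=u_1/u_0$, and $E/(1-E)=u_1/u_2$.

By Lemma~\ref{lem:L}(i), the function $(-1)^{n+k}\ze^ke^{-\nu\ze^2/2}/(\rho L)$ is
holomorphic and zero-free off $I$, positive for $\ze>0$, and asymptotic to a multiple of
$\ze^{2n}$. So, it has a holomorphic square root $G$ off $I$, which is positive for
$\ze>0$ and asymptotic to a multiple of $\ze^n$.

The lines $\Re\ze=-c$ and $\Im\ze=\pm\om$ cut the plane into two half-strips and four
quadrants. To each region assign the pair $(\hat u,\check u)$ given in the following
table. The last two columns will be used in Step~2.
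\[
\begin{array}{l|c|c|c}
 \text{region}&(\hat u,\check u)&\theta&\text{admissible }\arg s\\ \hline
 \text{right half-strip}&(u_2,u_1)&[-\pi,-\pi/2]&(-5\pi/3,-\pi/3)\\
 \text{right quadrants}&(u_0,u_1)&[-\pi/2,0]&(-\pi,\pi/3)\\
 \text{left quadrants}&(u_0,-u_2)&[0,\pi/2]&(-\pi/3,\pi)\\
 \text{left half-strip}&(u_1,-u_2)&[\pi/2,\pi]&(\pi/3,5\pi/3)
\end{array}
\]
In each region, define $U$, $V$, and $\w=(w_1,w_2)$ by
\begin{equation}\label{eq:UV}
 U:=\frac{\hat u}G=w_1+\rho w_2,\qquad V:=\frac{\check u}{LG}=w_1-\rho w_2.
\end{equation}
By \eqref{eq:def}, there is no singularity at $\ze=0$. The same formulas continue $\w$
a little across the six rays that emanate from $\ze_\pm$.

Across a horizontal ray, the two versions of $V$ coincide and those of $U$ differ by
$\pm LV$. Across a vertical ray, the two versions of $U$ coincide and those of $V$
differ by $\pm U/L$. Take $\eta$ from Lemma~\ref{lem:L}(ii); we may assume that
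$\eta<\de/100$. By that lemma and conjugation symmetry, within distance $\eta$ of a ray
and for $|\ze-\ze_\pm|>\de$, the two versions $\w$ and $\tilde\w$ satisfy
\begin{equation}\label{eq:match}
 |\w-\tilde\w|\le C\nu^{-1}e^{-|\ze|}\,|\w|.
\end{equation}

Now fix $k$ and $m$, and let $\ze\to\infty$. The series \eqref{eq:series} is odd, so that
$-r(-z)$ has the same expansion in the opposite sector. Hence, by \eqref{eq:tail},
$\check u\sim az^{n-m-1}\vpi(z)$ in the $\eta$-neighborhood of each region. So, $V$ has
a finite limit, which is the same for all regions. The same holds for $U$, because
$L\to0$ along the half-strips. Thus, for some number $\gamma$, all the versions of $\w$
tend to $(\gamma,0)$ at $\infty$.

\textbf{Step 2: the branch points.} Let $B_\pm:=\{\ze\colon|\ze-\ze_\pm|<2\de\}$, where
$\de<1/12$. By \eqref{eq:L'}, in $B_+\setminus I$ we can write
\[
 L=-i\exp\big(\tfrac43s^{3/2}\big),\qquad s=\nu^{2/3}\chi(\ze),\qquad
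 \tfrac43\chi(\ze)^{3/2}=-\int_{\ze_+}^\ze(1-c/u)\rho(u)\dd u.
\]
For small $\de$, the map $\chi$ is conformal on $B_+$, with $\chi(\ze_+)=0$ and
$|\chi'|\asymp1$, uniformly in $c\in[0,1/\sqrt3]$. Let
$\theta:=\arg((\ze-\ze_+)/i)\in[-\pi,\pi]$. We choose the branches so that, as
$\ze\to\ze_+$,
\[
 \arg s-\theta\to\tfrac23\arg(1-c/\ze_+)=\tfrac23\arg(1+c^2+ic\om)\in[0,\pi/9].
\]
Then $|\arg s-\theta|<\pi/8$ on $B_+\setminus I$ if $\de$ is small. All powers of $s$ are
taken with this value of $\arg s$. The function $\rho s^{-1/2}$ is holomorphic and
zero-free on $B_+$, and it is $O(\nu^{-1/3})$ there.

Let $K_\pm:=s^{-1/4}\exp(\pm\frac23s^{3/2})$ and $g:=G/K_-$. Then
$g^2=\pm i\ze^ke^{-\nu\ze^2/2}s^{1/2}/\rho$. So, $g$ extends to a zero-free holomorphic
function on $B_+$, and
\begin{equation}\label{eq:g}
 G=gK_-,\qquad LG=-igK_+.
\end{equation}
Let the subscripts $\mathrm l$ and $\mathrm r$ denote the boundary values on $I$ from the
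left and from the right. Since $(\arg s)_{\mathrm l}=(\arg s)_{\mathrm r}+2\pi$, we get
$G_{\mathrm l}=(LG)_{\mathrm r}$ and $(LG)_{\mathrm l}=-G_{\mathrm r}$ near $\ze_+$, and
hence along all of $I$ by analytic continuation. Thus, crossing $I$ interchanges $U$ and
$V$ and changes the sign of $\rho$. It follows that \emph{$\w$ is holomorphic in the
whole strip $|\Im\ze|<\om$}, however close $I$ is to the origin.

Let $\xi:=e^{2\pi i/3}$ and
\[
 A_0(s):=2\sqrt\pi\Ai(s),\qquad A_1(s):=-\xi A_0(\xi s),\qquad
 A_2(s):=-\bar\xi A_0(\bar\xi s).
\]
We use the following standard facts \cite[\S\S9.2, 9.7]{dlmf}. First, $A_0=A_1+A_2$, and
the Wronskian of $A_1$ and $A_2$ is a nonzero constant. Second, $A_0\simeq K_-$ and
$A_0'\simeq-s^{1/2}K_-$ in closed subsectors of $|\arg s|<\pi$, where $\simeq$ means
equality up to a factor $1+O(|s|^{-3/2})$.

Define a holomorphic function $\w=(w_1,w_2)$ on $B_+$ by the equations
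\begin{equation}\label{eq:loc}
 u_j=g\,\big(w_1A_j(s)-w_2\,\rho s^{-1/2}A_j'(s)\big)
\end{equation}
for $j=1,2$. Then \eqref{eq:loc} holds for $j=0$ as well. Form $(\hat A,\check A)$ from
$A_0,A_1,A_2$ in the same way as $(\hat u,\check u)$ is formed from $u_0,u_1,u_2$. By
rotating the asymptotics of $A_0$, we get
\[
 \hat A\simeq K_-,\quad-s^{-1/2}\hat A'\simeq K_-,\qquad
 \check A\simeq-iK_+,\quad s^{-1/2}\check A'\simeq-iK_+
\]
in closed subsectors of the sector given in the last column of the table. That sector
contains the corresponding range of $\theta$ with a margin of at least $\pi/6>\pi/8$.

On the annulus $\de<|\ze-\ze_+|<2\de$ we have $|s|^{3/2}\asymp\nu$. So, by \eqref{eq:g}
and \eqref{eq:loc}, the local function $\w$ satisfies both equations in \eqref{eq:UV} up
to $O(|\w|/\nu)$ there, in the $\eta$-neighborhood of each region. That is,
\eqref{eq:match} also holds between the local and outer versions of $\w$. On $B_-$, define
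the local version by conjugation symmetry.

\textbf{Step 3: gluing.} Take the $\eta$-neighborhoods of the strip and of the four
quadrants, and remove from them the discs $|\ze-\ze_\pm|\le\de$. Together with $B_\pm$,
these sets form an open cover of the plane. Each set carries a holomorphic version
$\w^{(j)}$ of $\w$, and \eqref{eq:match} holds on all the overlaps. Take a subordinate
smooth partition of unity $(\psi_j)$ with $|\nabla\psi_j|\le C$, and let
$\W:=\sum_j\psi_j\w^{(j)}$.

The function $\W$ is smooth and tends to $(\gamma,0)$ at $\infty$, so that
$\Gamma:=\sup|\W|$ is finite. For large $n$, \eqref{eq:match} gives
\[
 |\w^{(j)}-\W|\le C\nu^{-1}e^{-|\ze|}\Gamma,\qquad
 |\bar\partial\W|=\Big|\sum_j(\w^{(j)}-\W)\,\bar\partial\psi_j\Big|
 \le C\nu^{-1}e^{-|\ze|}\Gamma.
\]
By the Cauchy--Pompeiu formula,
\[
 |\W(\ze)-(\gamma,0)|\le\frac{C\,\Gamma}{\nu(1+|\ze|)}.
\]
So, $\Gamma\le2|\gamma|$ for large $n$, and $\gamma\ne0$ because $Q\ne0$. Thus, on its
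domain, each version of $\w$ satisfies
\begin{equation}\label{eq:w}
 |\w/\gamma-(1,0)|\le\frac C{\nu(1+|\ze|)}.
\end{equation}
Since $|\rho|\le1+|\ze|$, both $U$ and $V$ equal $\gamma(1+O(1/n))$ when
$|\ze-\ze_\pm|>\de$. Hence $\check u/\hat u=L\,(1+O(1/n))$, which proves (i) and (ii).

\textbf{Step 4: proof of (iii).} On the half-disc $B_+\cap\{\Re\ze>-c\}$, the function
$s$ omits $(-\infty,0]$. In the quadrant this follows from $|\arg s-\theta|<\pi/8$. In the
half-strip it follows from Lemma~\ref{lem:L}(iii), because $s\le0$ would imply $|L|=1$.
In particular, $-\pi<\arg s<\pi/8$ on the half-disc.

Let $\ze\in H_+$ and $|\ze-\ze_+|\le\de$. The half-disc contains the open disc of radius
$\min(c,\de)$ about $\ze$, and $c=k/\nu\ge1/\nu$. So, by Koebe's one-quarter theorem, the
distance $d(s)$ from $s$ to $(-\infty,0]$ is at least $\nu^{-1/3}/C$.

Let $b:=1+|s|\le C\nu^{2/3}$. The zeros of $\Ai$ are simple and negative. Together with
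its asymptotic expansions \cite[\S\S9.7, 9.9]{dlmf}, this gives, for $-\pi<\arg s<\pi/8$,
\begin{gather*}
 |A_0(s)|\ge C^{-1}\min\big(b^{-1/2},d(s)\big)\,b^{1/4}\big|e^{-\frac23s^{3/2}}\big|,\\
 |A_0'(s)|\le Cb^{1/4}\big|e^{-\frac23s^{3/2}}\big|,\qquad
 |A_1(s)|+|A_1'(s)|\le Cb^{1/4}\big|e^{\frac23s^{3/2}}\big|.
\end{gather*}
The minimum here is at least $\nu^{-1/3}/C$. By \eqref{eq:w}, in \eqref{eq:loc} we have
$w_1=\gamma(1+O(1/\nu))$ and $w_2\rho s^{-1/2}=O(|\gamma|\nu^{-4/3})$. So, for large $n$,
\[
 |u_0|\ge C^{-1}\nu^{-1/3}|\gamma g|\,b^{1/4}\big|e^{-\frac23s^{3/2}}\big|,\qquad
 |u_1|\le C|\gamma g|\,b^{1/4}\big|e^{\frac23s^{3/2}}\big|.
\]
Dividing, we get $|E|\le C\nu^{1/3}|L|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:err}]
By Theorem~\ref{th:stab} and \eqref{eq:tail}, the functions $\vp$ and
$R\vp=1-R\,r_{k,m}$ are holomorphic on $H_+$ and have finite limits at $\infty$. By the
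maximum principle and symmetry, their norms are the suprema over the points $iy$ with
$y=\sqrt\nu\,v>0$. At such points, by \eqref{eq:pin},
\begin{equation}\label{eq:onaxis}
 |\vp(iy)|=\sqrt{2\pi}\,M(v)\,\Big|\frac{E(iv)}{L(iv)}\Big|,\qquad|R(iy)|\le1+y.
\end{equation}
It is enough to prove \eqref{eq:abs} and \eqref{eq:rel} along any sequence of pairs
$(k,m)$ for which $n\to\infty$ and $c$ has a limit $c_\infty$.

\textbf{Case 1: $c_\infty>0$.} Take $\de<c_\infty/2$, so that the discs
$|\ze-\ze_\pm|\le\de$ eventually miss $H_+$. For $v\le\om$ we have
$|L(iv)|\le|L(i\om)|$, which is exponentially small in $n$ by Lemma~\ref{lem:L}(ii). So,
by Lemma~\ref{lem:key}, $E(iv)/L(iv)=1+O(1/n)$ for all $v>0$. Now \eqref{eq:onaxis} and
Lemma~\ref{lem:L}(v) give \eqref{eq:abs} and $\Delta_{k,m}=O(nM_{k,m})$. By
\eqref{eq:M<}, $M_{k,m}$ is exponentially small, and so \eqref{eq:rel} holds.

\textbf{Case 2: $c_\infty=0$.} Fix a small $\de$. For large $n$, if $v\le\om$ and
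$|iv-\ze_+|>\de$, then $v\le\om-\de/2$, so that $|L(iv)|\le e^{-\de^2/8}$. Hence, by
Lemma~\ref{lem:key}, $E(iv)/L(iv)=O(n^{1/3})$ for all $v>0$.

Fix $v_0\in(0,1/8)$. We have $v_*\to0$, and $\alpha\to0$ uniformly on $(0,v_0]$.
Integrating the first identity in \eqref{eq:M'} over $[v_0/2,v_0]$, we find $\eta_0>0$
such that, for large $n$,
\begin{equation}\label{eq:far}
 M(v)\le M(v_0)\le e^{-\eta_0n}M_{k,m}\quad\text{for }v\ge v_0.
\end{equation}
By \eqref{eq:weight}, the range $v>v_0$ contributes $O(n^{4/3}e^{-\eta_0n}M_{k,m})$ to
each of the two norms, which is negligible.

For $v\le v_0$ we have $|L(iv)|\le4v$, whence $E(iv)/L(iv)=1+O(v_0+1/n)$. Since $v_0$ is
arbitrary, \eqref{eq:abs} follows. In the same range, $(1+y)M(v)$ is
$O(\sqrt n\,M_{k,m})$, and it is also at most
$4(1+y)ye^{-y^2/2}/\sqrt\nu=O(n^{-1/2})$. This gives \eqref{eq:rel}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
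\textbf{(i)} Let $k$ and $\mu:=m+1$ be any positive reals. The definitions of $|L|$ and
$M_{k,m}$ still make sense, and \eqref{eq:ell}, \eqref{eq:M'} and \eqref{eq:XY} remain
valid. By \eqref{eq:km} and \eqref{eq:quartic}, with $z=\sqrt\nu\,\ze$,
\[
 \Theta(z):=\nu^2(\ze-c)^2\rho^2=z^4+2\mu z^2-\lambda z+k^2,\qquad
 \log|L|=-\Re\int_{\sqrt\nu\,\ze_+}^z\sqrt{\Theta(u)}\,\frac{\mathrm du}u,
\]
where $\lambda$ depends only on $k$ and $\mu$. Differentiate in $k$ and $\mu$ with $z$
fixed. Since $\sqrt\nu\,c$ is a double zero of $\Theta$, both partial derivatives of
$\Theta$ vanish there. This determines them:
\[
 \partial_k\Theta=-2\nu(\ze-c),\qquad\partial_\mu\Theta=2\nu\ze(\ze-c).
\]
The integrand vanishes at the moving endpoint, where $|X|=|Y|=1$. So, by \eqref{eq:XY'},
$\partial_k\log|L|=\log|X|$ and $\partial_\mu\log|L|=\log|Y|$.

Now $\log M_{k,m}$ is the maximum of $\log|L(iy/\sqrt\nu)|-y^2/2$ over $y>0$, and the
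maximizer depends smoothly on $(k,\mu)$. Hence, along the line $k+\mu=2n+1$,
\[
 \frac{\mathrm d}{\mathrm dk}\log M_{k,m}=\log\frac{|X(iv_*)|}{|Y(iv_*)|}.
\]
By \eqref{eq:XY}, this has the sign of $v_*-1$. That is the sign of
$\Pi(1)=c^2(1+c^2)^2-(1-2c^2)^2$, and so of $c(1+c)^2-1$. Since $c$ increases with $k$
along the line, $M_{k,m}$ strictly decreases until $c=\tau^2$ and strictly increases
afterwards. At $c=\tau^2$ we have $v_*=1$, $\ \rho(i)=\tau(1+i)$, and
\[
 |X(i)|^2=|Y(i)|^2=\frac{1-\tau^4}{(\tau+\tau^2)^2+(1+\tau)^2}=\frac{1-\tau}{1+\tau}.
\]
Finally, $\log M_{k,m}$ is $2n+1$ times a fixed smooth function of $k/(2n+1)$. So, rounding
the minimizer to an integer changes $\log M_{k,m}$ by $O(1/n)$. Both claims now follow from
\eqref{eq:abs} and \eqref{eq:km}.

\textbf{(ii)} Here $c\sim k/(4n)$ and $v_*^2\sim c$. So, $|X(iv_*)|^2\sim c/4$ and
$|Y(iv_*)|=1-c+o(c)$. It remains to note that $(m+1)c\to k/2$.
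\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bar}]
Write $f:=r_{k,m}$.

\textbf{(I)} Define polynomials $h_j$ and $p_j$ by $r^{(j)}=h_jr-p_j$. Then
$(h_0,h_1)=(1,z)$ and $(p_0,p_1)=(0,1)$, and both sequences satisfy
$x_{j+1}=zx_j+jx_{j-1}$ for $j\ge1$. By the proof of Theorem~\ref{th:stab},
\[
 Q=(z+t_1+t_2)h_{n-1}+(n-1+t_1t_2)h_{n-2},
\]
and $P$ is the same combination of $p_{n-1}$ and $p_{n-2}$. Here $t_1>0$ and $t_2\ge0$.
In terms of continued fractions, this says that $f=1/(z+f_1)$, where
\[
 f_j=\frac j{z+f_{j+1}}\quad(1\le j\le n-2),\qquad
 f_{n-1}=\frac{n-1+t_1t_2}{z+t_1+t_2}.
\]
By backward induction, all the $f_j$ and $f$ have positive real parts on $H_+$. Equation
\eqref{eq:disp} reads $(1+\kappa^2)f_1=-\kappa^2z$, which is impossible on $H_+$.

\textbf{(II)} It is enough to show that the claims hold eventually along any sequence with
$k\ge3$, $n\to\infty$, and $c\to c_\infty$. We first find a fixed compact interval
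$J\subset(1,\infty)$ on which $|L(iv)|\to\infty$ uniformly and over which $\arg L(iv)$
eventually changes by at least $4\pi/3$.

If $c_\infty>0$, then $k\to\infty$. Since $\ell(iv)\sim v^2/2$ as $v\to\infty$ uniformly in
$c$, \eqref{eq:axis} shows that $J=[v_1,v_1+1]$ will do for large $v_1$. If $c_\infty=0$,
then, locally uniformly in $v>1$,
\[
 \ell(iv)\to\int_1^v\sqrt{t^2-1}\dd t>0,\qquad
 \frac{\om^2}{\alpha(v)}\to\frac1{v\sqrt{v^2-1}}.
\]
The integral of the last function over $(1,\infty)$ is $\pi/2$, and
$k\pi/2\ge3\pi/2>4\pi/3$. So, by \eqref{eq:axis}, any large enough $J$ will do.

Thus, $\cos\arg L(iv)$ takes on $J$ both a value $\ge1/2$ and a value $\le-1/2$. By
\eqref{eq:Re r}, with $y=\sqrt\nu\,v$,
\[
 \vpi(iy)\,\Re f(iy)=\tfrac12-\Re E(iv).
\]
By Lemma~\ref{lem:key}(i), with $\de$ small, this takes both signs on $J$ for large $n$.

Let $T(z):=1-zf(z)$. Then $\Im T(iy)=-y\,\Re f(iy)$ takes both signs for $v\in J$. There,
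$\vp(iy)$ is exponentially small in $n$, by \eqref{eq:onaxis} and either \eqref{eq:M<} or
\eqref{eq:far}. So, by \eqref{eq:series}, $\Re T(iy)=-y^{-2}(1+o(1))<0$ for all $v\in J$.
Both sign properties persist when the segment $i\sqrt\nu\,J$ is shifted slightly to the
right. The shifted segment then contains a point $z$ at which $T(z)$ is real and negative.
This $z$ solves \eqref{eq:disp} with $\kappa=\sqrt{-T(z)}$.

\textbf{(III)} By \eqref{eq:Re r} and \eqref{eq:tail}, as $y\to\infty$,
\[
 \Re f(iy)\sim\begin{cases}-a\,(iy)^{-m-1}&\text{if $m$ is odd},\\
 a\sigma\,(iy)^{-m-2}&\text{if $m$ is even}.\end{cases}
\]
The sign of $a$ is $(-1)^{n+k}=(-1)^{(m-k)/2}$. So, in both cases the sign of the
right-hand side is $(-1)^{\lfloor(k-1)/2\rfloor}$.

\textbf{(IV)} The function $R(z)-z$ is holomorphic on $H_+$ and vanishes at $\infty$. By
\eqref{eq:Re r}, its real part is positive on the imaginary axis. So, $\Re R(z)>\Re z$ on
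$H_+$. This rules out $1-zr(z)=-\kappa^2$, which would mean $R(z)=z/(1+\kappa^2)$. Since
$1-zr(z)\to0$ at $\infty$, the values of $1-zr(z)$ on $H_+$ stay at a positive distance from
$(-\infty,-\kappa_0^2]$. It remains to note that $\|z\vp\|\le\|zr\|\,\Delta_{k,m}\to0$
uniformly in $k$, by \eqref{eq:rel}.
\end{proof}

\end{document}
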